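# Tracking by Diffusion Adaptive Filters Over Directed Switching Networks: A Necessary and Sufficient Information Condition and a Cubic Error Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the tracking of a random-walk parameter by sensors that communicate over directed, time-varying links. The links are exogenous, but need not be connected, balanced, or stationary, and the regressors may be generated by local feedback. For Gaussian noises and regressors with bounded moments, we prove that a cut information condition is necessary and sufficient for the existence of a distributed estimator, of any complexity and bandwidth, whose errors have bounded moments of all orders. Whenever such an estimator exists, one fixed algorithm succeeds. At time $k$ it runs $O(\log k)$ diffusion normalized least mean squares (NLMS) filters, each of which uses a link at most once per epoch. For bounded regressors, if some estimator has normalized squared $L_{2q}$ error at most $H\ge1$, then this algorithm has normalized squared $L_{2p}$ error $O(H^3\log^2(eH))$ for $1\le p<q/3$. The exponent three cannot be lowered by any diffusion NLMS filter whose gains do not depend on the observations. If such a filter gives every available link a weight bounded away from zero, as is customary, its mean square error can be unbounded under the same information condition.**

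***Index Terms*—Diffusion strategies, directed switching networks, information condition, least mean squares, stochastic stability, tracking performance.**

## I. Introduction

A sensor network can often follow a time-varying parameter that none of its members could follow alone. Diffusion adaptive filters are among the simplest means to this end: each sensor takes a gradient step on its own data and averages the result with those of its neighbors [2]. Two questions are basic to their theory. How much information must the regressors and the links supply for tracking to be possible? And when it is possible, how much is lost by using such a simple algorithm?

For a single sensor, Guo [3], [4] introduced a conditional information condition that requires neither independence nor stationarity, and so admits signals from feedback systems. Xie and Guo [1] extended it to diffusion NLMS filters over a fixed, connected, undirected graph. They proved that their cooperative condition implies exponential stability of the homogeneous error equation, and that the converse holds for $\phi$-mixing regressors; see [5] for consensus filters. This converse concerns one algorithm. It does not say whether another algorithm could track when the condition fails.

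Later work has covered other filters and networks. Gan *et al.* [6] treated forgetting-factor least squares over Markovian switching digraphs, and Gan, Chen, and Wang [7] treated compressed messages over a fixed undirected graph. For a constant parameter, Wang, Li, and Zhang [8] gave a spatio-temporal excitation condition for random digraphs, and Matveev *et al.* [9] used regressor extension and mixing over switching digraphs. These tracking and convergence theorems give sufficient conditions for particular algorithms. For known, constant observation matrices and a fixed digraph, Park and Martins [10] characterized the existence of distributed observers by the detectability of every source component. Mitra *et al.* [11] constructed observers for jointly strongly connected switching digraphs by discarding stale estimates. Their design uses an observability decomposition computed in advance, which is not available for regressors generated online.

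In this paper, we answer both questions for the Gaussian random-walk model over any exogenous sequence of digraphs. We compare diffusion filters with all estimators that can be run over the same links, including the one that floods every observation and applies a Kalman filter. The results are as follows.

1) For regressors with bounded moments, some estimator is $L_p$-stable for every $p$ if and only if a *cut information condition* holds. Roughly, every group of sensors that hears nothing from outside for a long time must be jointly exciting during that time. One bank of diffusion NLMS filters is stable whenever the condition holds (Theorem 4.4).

2) For bounded regressors, the normalized squared error of this bank is at most the cube of that of any estimator, up to a constant and a squared logarithm. The competitor's error is measured in a moment of more than three times the order (Theorem 4.3).

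3) The exponent three is optimal among diffusion NLMS filters whose gains do not depend on the observations, even if the gains are designed with full knowledge of the regressors and links (Theorem 4.5).

The obstacle in directed networks is that repeated averaging with an uninformed neighbor erases what a sensor has learned before it can be passed on. A related effect appears in consensus bounds that are exponential in the connectivity window [12]. For tracking, we show that it can destroy mean square stability (Theorem 4.6). Our remedy is to use each link only once per epoch, and to run several epoch lengths in parallel.

Several ingredients come from earlier work. The block maximum norm was used in [2] and [13]. Charron-Bost, Függer, and Nowak [14] accelerated consensus by amortizing the averaging over several rounds. Scaling the step size by the number of local steps is common in federated optimization [15]. Our rule for merging the filters is a form of Lepskii's method [16].

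Sections II and III present the algorithms and definitions. Section IV states the results, which are proved in Sections V and VI and the appendices. Section VII concludes the paper.

## II. Problem Formulation

Consider sensors $i\in\mathcal V=\{1,\dots,n\}$ and the model

$$y_k^i=(\varphi_k^i)^\top\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\gamma\omega_{k+1},\qquad k\ge0,\tag{1}$$

where $\varphi_k^i,\theta_k\in\mathbb R^m$ and $\gamma\in(0,1]$. The links at time $k$ form a set $\mathcal E_k$ of ordered pairs of distinct sensors. If $(l,i)\in\mathcal E_k$, then sensor $i$ can receive a message that sensor $l$ sends after observing $y_k^l$. We write $|\cdot|$ for the Euclidean norm and put

$$L_k^i=\frac{\varphi_k^i}{1+|\varphi_k^i|^2},\qquad F_k^i=L_k^i(\varphi_k^i)^\top .$$

Note that $|L_k^i|\le1/2$ and $0\le F_k^i\le I$.

By a *diffusion NLMS filter* we mean a recursion

$$\beta_{k+1}^i=\hat\theta_k^i+\mu_k^iL_k^i\big[y_k^i-(\varphi_k^i)^\top\hat\theta_k^i\big],\qquad
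\hat\theta_{k+1}^i=\sum_{l=1}^n a_k^{il}\beta_{k+1}^l.\tag{2}$$

Its *gains* are the step sizes $\mu_k^i\in[0,2]$ and the weights $a_k^{il}\ge0$. They satisfy $\sum_l a_k^{il}=1$, with $a_k^{il}=0$ unless $l=i$ or $(l,i)\in\mathcal E_k$. This is the adapt-then-combine form. The combined estimates of a combine-then-adapt filter obey a recursion of the same form.

We will use the following choice of gains.

---

**Algorithm 1: Epoch Diffusion NLMS With Period $T$.**

Divide time into epochs $[jT,(j+1)T)$, $j\ge0$. Each sensor stays idle during the first epoch, so $\hat\theta_k^i=\hat\theta_0^i$ for $k\le T$. At each time $k\ge T$, sensor $i$ does the following.

1: Adapt: compute $\beta_{k+1}^i$ by (2) with $\mu_k^i=1/T$.

2: Combine: let $\mathcal N_k^i$ consist of those $l$ for which $(l,i)\in\mathcal E_k$ and this link has not been present earlier in the current epoch. Set

$$\hat\theta_{k+1}^i=\beta_{k+1}^i+\frac1{2n}\sum_{l\in\mathcal N_k^i}\big(\beta_{k+1}^l-\beta_{k+1}^i\big).$$

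---

A suitable period depends on the signals and may be random. The next algorithm removes the need to choose it.

---

**Algorithm 2: Bank of Epoch Diffusion NLMS Filters.**

For $r=0,1,\dots$, let

$$T_r=2^r\lceil1/\gamma\rceil,\qquad \rho_r=(r+1)\sqrt{\gamma\,8^r}.$$

1: Run Algorithm 1 with each period $T_r$, from the same initial estimates. For sensor $i$ at time $k$, let $\mathcal B_r$ be the closed ball of radius $\rho_r$ about its estimate with period $T_r$.

2: Put $z_{-1}=\hat\theta_0^i$, and let $z_r$ be the Euclidean projection of $z_{r-1}$ onto $\mathcal B_r$. Output $z_r$ for the first $r$ with $T_r\ge k$.

---

The projections are not fed back into the filters. At time $k\ge1$, at most $1+\log_2k$ filters are active, and each sends one vector in $\mathbb R^m$. The sensors need $n$, $\gamma$, a common clock, and the identity of each sender. They need no acknowledgments, out-degrees, or signal statistics.

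The errors $\tilde\theta_k^i=\hat\theta_k^i-\theta_k$ of (2) satisfy

$$\tilde\theta_{k+1}^i=\sum_l a_k^{il}(I-\mu_k^lF_k^l)\tilde\theta_k^l+\xi_{k+1}^i,\qquad
\xi_{k+1}^i=\sum_l a_k^{il}\mu_k^lL_k^lv_k^l-\gamma\omega_{k+1}.\tag{3}$$

Let $\tilde\Theta_k=\mathrm{col}\{\tilde\theta_k^1,\dots,\tilde\theta_k^n\}$, and let $\Phi(k,s)$ be the transition matrix of the homogeneous part of (3) from time $s$ to time $k$. For $X=\mathrm{col}\{x^1,\dots,x^n\}$, put $\|X\|_\infty=\max_i|x^i|$. In the induced norm,

$$\|\Phi(k,s)\|_\infty\le1.\tag{4}$$

## III. Some Definitions

For a matrix, $\|\cdot\|$ is the spectral norm. For a random vector $Z$, let

$$\|Z\|_{L_p}=(\mathbb E|Z|^p)^{1/p},\qquad \|Z\|_\psi=\inf\{c>0:\mathbb E\exp(|Z|^2/c^2)\le2\}.$$

The latter is the sub-Gaussian norm, and $\mathbb P(|Z|>u\|Z\|_\psi)\le2e^{-u^2}$. The positive constants $c$ and $C$ may change from line to line.

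*Definition 3.1:* For a family of estimates $\{\hat\theta_k^i\}$ and $p\ge1$, the *normalized squared error* is

$$R_p=\frac1\gamma\,\sup_{k\ge0}\max_i\|\hat\theta_k^i-\theta_k\|_{L_{2p}}^2 .$$

The family is called *stable* if $R_p<\infty$ for every $p\ge1$.

We divide by $\gamma$ because this is the order of the mean square error of a well-tuned filter with well-excited regressors [1, Remark 4.7].

*Definition 3.2:* A nonempty set $S\subseteq\mathcal V$ is *closed* on $[s,k)$ if no link enters $S$ from outside at any time in $[s,k)$. In particular, $\mathcal V$ is always closed. The *cut information* of the interval is

$$\lambda(s,k)=\min_{S\text{ closed on }[s,k)}\lambda_{\min}\Big(\sum_{i\in S}\sum_{j=s}^{k-1}F_j^i\Big).$$

The *information time* $\tau_k$ is the least $t\in\{1,\dots,k\}$ with $\gamma^2t\,\lambda(k-t,k)\ge1$. If there is none, $\tau_k=k+1$.

Enlarging an interval cannot decrease its cut information. Hence, for $1\le t\le k$,

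$$\tau_k\le t\iff\lambda(k-t,k)\ge\frac1{\gamma^2t}.\tag{5}$$

*Definition 3.3:* The *causal past* $\mathcal C_k^i$ is the set of pairs $(l,j)$, $0\le j<k$, for which there are sensors $l=l_j,l_{j+1},\dots,l_k=i$ such that, for each $j\le t<k$, either $l_t=l_{t+1}$ or $(l_t,l_{t+1})\in\mathcal E_t$. Let $\mathcal U$ be a $\sigma$-algebra of side information with respect to which the whole link sequence is measurable. Let $\mathcal I_k^i$ be generated by $\mathcal U$ and the variables $y_j^l\mathbf 1\{(l,j)\in\mathcal C_k^i\}$. A *protocol* is any family of $\mathcal I_k^i$-measurable estimates of $\theta_k$.

A protocol may thus use unlimited memory, computation, and bandwidth, and it may know all future links.

## IV. Main Results

### A. Stability and Performance Results

*Condition 4.1 (Noises and Links):* There is a filtration $\{\mathcal F_k\}$ with the following properties. The whole link sequence, $\theta_0$, and the initial estimates are $\mathcal F_0$-measurable, and $\|\tilde\theta_0^i\|_\psi<\infty$. The regressor $\varphi_k^i$ is $\mathcal F_k$-measurable. The noises $v_k^i$ and $\omega_{k+1}$ are $\mathcal F_{k+1}$-measurable, and for some $\sigma>0$,

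$$\mathbb E[e^{tv_k^i}\mid\mathcal F_k]\le e^{\sigma^2t^2/2},\qquad
\mathbb E[e^{u^\top\omega_{k+1}}\mid\mathcal F_k]\le e^{\sigma^2|u|^2/2}$$

for all $t\in\mathbb R$ and $u\in\mathbb R^m$.

Here the regressors may be unbounded and may depend on all past data. We first consider the case where a bound on the information time is known.

*Theorem 4.1:* Let Condition 4.1 hold. Let $T\ge1/\gamma$ be an integer with $\tau_k\le T$ a.s. for all $k$, and put $h=\gamma T$. Then, for each $p\ge1$, Algorithm 1 satisfies

$$\max_i\|\tilde\theta_k^i\|_{L_{2p}}^2\le C\gamma h^3$$

for all large $k$, where $C$ depends only on $n,m,\sigma,p$. The bound holds for all $k\ge0$ if

$$\max_i\|\tilde\theta_0^i\|_\psi^2\le\gamma h^3.\tag{6}$$

For Algorithm 2, a moment bound suffices, and it need not be known.

*Theorem 4.2:* Let Condition 4.1 hold, and let $p\ge1$, $q>3p$, and $h\ge1$. If $\sup_k\|\gamma\tau_k\|_{L_q}\le h$, then the output of Algorithm 2 satisfies

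$$\max_i\|\hat\theta_k^i-\theta_k\|_{L_{2p}}^2\le C\gamma h^3\log^2(eh)$$

for all large $k$, and for all $k\ge0$ if (6) holds. The constant depends only on $n,m,\sigma,p,q$.

In particular, under Condition 4.1, Algorithm 2 is stable if the following condition holds.

*Condition 4.2 (Cut Information Condition):* For every $q\ge1$, $\sup_k\mathbb E[\tau_k^q]<\infty$.

*Remark 4.1:* By (5), replacing $\gamma$ by $\gamma'$ multiplies $\tau_k$ by at most $\lceil(\gamma/\gamma')^2\rceil$. Thus Condition 4.2 is a property of the regressors and links alone. It allows the network to split into groups whose membership changes over time.

*Remark 4.2:* Suppose that on every interval of length $B$ the union of the graphs is strongly connected and $\sum_{i,j}F_j^i\ge\delta I$. Then $\lambda(k-t,k)\ge\delta t/(2B)$ for $B\le t\le k$, so

$$\tau_k\le\max\big\{B,\lceil\gamma^{-1}\sqrt{2B/\delta}\,\rceil\big\}.$$

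Our asymptotic mean square bounds are then polynomial in $B$. For fixed $B$ and $\delta$, they are $O(\gamma)$ as $\gamma\to0$.

To compare with [1], recall its cooperative information condition. For some integer $d\ge1$, and with $\{\mathcal G_k\}$ the filtration generated by the signals, the variables

$$\ell_k=\lambda_{\min}\Big\{\mathbb E\Big[\frac1{n(d+1)}\sum_{i=1}^n\sum_{j=k+1}^{k+d}F_j^i\,\Big|\,\mathcal G_k\Big]\Big\}$$

are required to satisfy $\mathbb E\prod_{j=s+1}^k(1-\ell_j)\le C\varrho^{k-s}$ for some $\varrho<1$ and all $k>s\ge0$.

*Proposition 4.1:* On a fixed connected undirected graph, the condition of [1] implies Condition 4.2. The converse is false.

### B. Necessity of the Information Condition

A lower bound for all protocols needs a specified noise law.

*Condition 4.3 (Gaussian Model With Local Feedback):* The variables $\theta_0\sim N(0,p_0I)$ with $p_0>0$, $\omega_k\sim N(0,I)$, and $v_k^i\sim N(0,1)$ are mutually independent and independent of $\mathcal U$. Each $\varphi_k^i$ is $\mathcal I_k^i$-measurable. All diffusion filters start from $\hat\theta_0^i=0$.

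A regressor may therefore depend on exogenous randomness and on every observation that can have reached its sensor. Under this condition, Algorithms 1 and 2 are protocols. Moreover, Condition 4.1 holds with $\sigma=1$ and with $\mathcal F_k$ generated by $\mathcal U$, $\theta_0$, $\{\omega_j\}_{j\le k}$, and $\{v_j^i\}_{j<k}$. When there is feedback, protocols are compared on the same closed-loop data.

*Theorem 4.3 (Cubic Law):* Let Condition 4.3 hold, and suppose that $|\varphi_k^i|\le K$ a.s. for all $k,i$. Let $q\ge1$ and $H\ge1$, and suppose that some protocol has $R_q\le H$. Then

$$\sup_k\|\gamma\tau_k\|_{L_q}\le1+n(2+K^2)H.\tag{7}$$

Consequently, for $1\le p<q/3$, Algorithm 2 satisfies

$$R_p\le CH^3\log^2(eH).$$

If the regressors and links are deterministic, then Algorithm 1 with a suitable period satisfies $R_p\le CH^3$ for every $p\ge1$. The constants depend only on $n,m,K,p,q$.

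*Theorem 4.4:* Let Condition 4.3 hold, and suppose that $\sup_{k,i}\mathbb E|\varphi_k^i|^p<\infty$ for every $p\ge1$. Then the following are equivalent.

1) Some protocol is stable.
2) Condition 4.2 holds.
3) Algorithm 2 is stable.

### C. Optimality of the Exponent and the Role of Epochs

Gains that are $\mathcal U$-measurable may use complete knowledge of the links and of any exogenous regressors, but not the observed values $y_k^i$. The gains of Algorithm 1 are of this kind.

*Theorem 4.5:* Let $\gamma\in(0,1]$, and let $N$ be an integer with $h=\gamma N\ge2$. There is a model satisfying Condition 4.3, with $n=m=2$, constant unit regressors, and deterministic links, in which

1) some protocol has $R_q\le C_qh$ for every $q\ge1$, where $C_q$ depends only on $q$;
2) every diffusion NLMS filter with $\mathcal U$-measurable gains has $R_1\ge e^{-12}h^3$.

Together with the last assertion of Theorem 4.3, this shows that three is the exact worst-case exponent of the best-tuned filter in this class, for bounded deterministic regressors and deterministic links. The customary choices of weights can do much worse.

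*Theorem 4.6:* Let $m=1$ and $\gamma=p_0=1$. There are models satisfying Condition 4.3, with $|\varphi_k^i|\le1$, that have the following properties.

1) In a model with two sensors, Condition 4.2 holds. Nevertheless, $R_1=\infty$ for every diffusion NLMS filter with $\mathcal U$-measurable gains whose weights on available links are bounded below by a positive constant.

2) For any integers $n,N\ge2$, in a model with constant regressors and i.i.d. graphs, some protocol has $R_q\le C_{n,q}N$ for every $q\ge1$. Nevertheless, $R_1\ge N^{n-1}/8$ for every diffusion NLMS filter that has deterministic step sizes and gives each available link the same constant weight $a\in[0,1/2]$.

*Remark 4.3:* The second part shows that a small common weight cannot replace the epoch rule: the resulting exponent grows with the number of sensors.

## V. Proofs of the Main Theorems

### A. Proof of Theorem 4.1

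Throughout this subsection we consider Algorithm 1 with $w=\gamma T\ge1$.

For an integer $M\ge1$, a *block of order $M$* is an interval $[s_0,s_n)$, where $s_0$ is a positive multiple of $T$ and $s_r=s_0+rMT$. We call it *good* if $\tau_{s_r}\le MT$ for $r=1,\dots,n$. The key estimate holds on every sample path, and is proved in Appendix A.

*Lemma 5.1:* Let $Q=848n^4(8n)^n$. On a good block of order $M$,

$$\|\Phi(s_n,s_0)\|_\infty\le\exp(-Q^{-M}w^{-2}).$$

The next lemma bounds the response to the noises, with no information condition. For $k\ge s$, write

$$Y(k,s)=\tilde\Theta_k-\Phi(k,s)\tilde\Theta_s,$$

and denote its blocks by $Y^i(k,s)$.

*Lemma 5.2:* Under Condition 4.1, $\|Y^i(k,s)\|_\psi\le4\sigma\gamma\sqrt{m(k-s)}$.

*Proof:* Put $\nu=2\sigma\gamma$. The step sizes are at most $1/T\le\gamma$, and $|L_j^l|\le1/2$. The Schwarz inequality and convexity of the exponential therefore give

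$$\mathbb E[\exp(u^\top\xi_{j+1}^i)\mid\mathcal F_j]\le\exp(\nu^2|u|^2/2).$$

We use the standard identity $\exp(\eta|x|^2)=\mathbb E_g\exp(\sqrt{2\eta}\,g^\top x)$, where $g\sim N(0,I_m)$. For any $\mathcal F_j$-measurable $Z$ and $0<2\eta\nu^2<1$, it yields

$$\begin{aligned}\mathbb E[\exp(\eta|Z+\xi_{j+1}^i|^2)\mid\mathcal F_j]
&\le\mathbb E_g\exp\big(\sqrt{2\eta}\,g^\top Z+\eta\nu^2|g|^2\big)\\
&=(1-2\eta\nu^2)^{-m/2}\exp\Big(\frac{\eta|Z|^2}{1-2\eta\nu^2}\Big).\end{aligned}\tag{8}$$

By (3), $Y^i(j+1,s)=Z+\xi_{j+1}^i$, where $Z$ is $\mathcal F_j$-measurable and $|Z|\le\sum_la_j^{il}|Y^l(j,s)|$. Define

$$W_j(\eta)=\max_i\mathbb E[\exp(\eta|Y^i(j,s)|^2)\mid\mathcal F_0].$$

Since the weights are $\mathcal F_0$-measurable, (8) and convexity give

$$W_{j+1}(\eta)\le(1-2\eta\nu^2)^{-m/2}\,W_j\Big(\frac\eta{1-2\eta\nu^2}\Big).$$

As $W_s\equiv1$, induction shows that $W_{s+t}(\eta)\le(1-2\eta\nu^2t)^{-m/2}$ whenever $2\eta\nu^2t<1$. For $t=k-s\ge1$ and $\eta=1/(4m\nu^2t)$, this is at most $\sqrt2$. ∎

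We now combine the two lemmas. Older noise is handled by blocks of higher order, which makes the failure probabilities summable uniformly in time.

*Lemma 5.3:* Let Condition 4.1 hold, and put $\delta_M=\sup_j\mathbb P(\tau_j>MT)$. There is $c>0$, depending only on $n,m,\sigma$, such that

$$\mathbb P\big(\|\tilde\Theta_k\|_\infty>u\sqrt{\gamma w^3}\big)\le2e^{-cu^2}+2n\sum_{M\ge1}\delta_M\qquad\forall u>0\tag{9}$$

for all large $k$. If $\max_i\|\tilde\theta_0^i\|_\psi^2\le\gamma w^3$, then (9) holds for all $k\ge0$.

*Proof:* Put $t_0=0$, and for $M\ge1$ let

$$J_M=\lceil2w^2\rceil Q^{2M},\qquad t_M=T+nMTJ_M.$$

Let $M_*$ be the largest $M\ge1$ with $t_M+T\le k$, or $0$ if there is none.

For $1\le M\le M_*$, consider the $J_M$ consecutive blocks of order $M$ of which the last ends at $T\lfloor k/T\rfloor$. They lie in $[k-t_M,k)\subseteq[T,k)$. Each fails to be good with probability at most $n\delta_M$. By Markov's inequality, more than half of them fail with probability at most $2n\delta_M$. Otherwise at least $w^2Q^{2M}$ of them are good.

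By Lemma 5.1 and (4), outside an event of probability at most $2n\sum_M\delta_M$ we therefore have

$$\|\Phi(k,k-t_M)\|_\infty\le e^{1-Q^M},\qquad0\le M\le M_*.\tag{10}$$

Set $k_M=k-t_M$ for $M\le M_*$, and $k_{M_*+1}=0$. Telescoping gives

$$\tilde\Theta_k=\Phi(k,0)\tilde\Theta_0+\sum_{M=0}^{M_*}\Phi(k,k_M)Y(k_M,k_{M+1}).$$

Thus, whenever (10) holds, $\|\tilde\Theta_k\|_\infty$ is at most

$$Z=e^{1-Q^{M_*}}\|\tilde\Theta_0\|_\infty+\sum_{M=0}^{M_*}e^{1-Q^M}\|Y(k_M,k_{M+1})\|_\infty .$$

For every $M\le M_*$ we have $k_M-k_{M+1}\le t_{M+1}+T$, and hence

$$\gamma^2(k_M-k_{M+1})\le C\gamma w^3(M+1)Q^{2M}.$$

By Lemma 5.2, the sum in $Z$ has sub-Gaussian norm at most

$$C\sqrt{\gamma w^3}\sum_{M\ge0}e^{1-Q^M}\sqrt{M+1}\,Q^M\le C\sqrt{\gamma w^3}.$$

The first term of $Z$ has norm at most $n\sqrt{\gamma w^3}$ under the stated initial bound. In any case it has this bound for large $k$, since $M_*\to\infty$. Hence $\|Z\|_\psi\le C\sqrt{\gamma w^3}$, and (9) follows. ∎

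*Proof of Theorem 4.1:* Here $w=h$ and all $\delta_M$ vanish. Integrating the tail bound (9) gives the result. ∎

### B. Proof of Theorem 4.2

Fix $i$ and $k$, and continue the projections of Algorithm 2 through all $r\ge0$. The balls with $T_r\ge k$ have the common center $\hat\theta_0^i$ and increasing radii. Hence $z_r$ equals the output for all large $r$.

Let $r_0=\lceil\log_2h\rceil$. For $r\ge r_0$, the number $w=\gamma T_r$ satisfies $h\le2^r\le w\le2^{r+1}$. If (6) holds, Lemma 5.3 applies to all these periods for every $k$. Otherwise its initial bound fails for only finitely many $r$, so it applies to all these periods once $k$ is large.

Markov's inequality gives $\delta_M\le(h2^{-r}/M)^q$. Also, $\rho_r=u\sqrt{\gamma w^3}$ with $u\ge(r+1)/\sqrt8$. Since $q>1$ and $h\ge1$, (9) yields

$$\mathbb P(\theta_k\notin\mathcal B_r)\le2e^{-c(r+1)^2}+C(h2^{-r})^q\le C(h2^{-r})^q,\qquad r\ge r_0.$$

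Let $r_*$ be the least $r\ge r_0$ such that $\theta_k\in\mathcal B_{r'}$ for every $r'\ge r$. Summing the last bound shows that $r_*$ is finite a.s. and that

$$\mathbb P(r_*\ge r_0+j)\le C2^{-qj},\qquad j\ge0.\tag{11}$$

Both $z_{r_*}$ and $\theta_k$ lie in $\mathcal B_{r_*}$, so their distance is at most $2\rho_{r_*}$. Every later projection is onto a convex set containing $\theta_k$, and cannot increase the distance to $\theta_k$. Hence the output error is at most $2\rho_{r_*}$.

Finally, $\rho_{r_0+j}\le(j+1)8^{j/2}\rho_{r_0}$. By (11),

$$\mathbb E[\rho_{r_*}^{2p}]\le C\rho_{r_0}^{2p}\sum_{j\ge0}(j+1)^{2p}2^{(3p-q)j}\le C\big[\gamma h^3\log^2(eh)\big]^p.$$

This proves the theorem. ∎

*Remark 5.1:* The bank can be thinned. Fix $\kappa>1$, and keep only the indices obtained from $0$ by iterating $r\mapsto\lfloor\kappa r\rfloor+1$. The first retained index not below $r_*$ is at most $\kappa r_*$. By (11), Theorem 4.2 then holds with $h^{3\kappa}$ in place of $h^3$, provided $q>3\kappa p$, and with $C$ depending also on $\kappa$. Thus $O(\log\log k)$ filters suffice for stability.

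### C. Proofs of Theorems 4.3 and 4.4

The following lemma is proved in Appendix B.

*Lemma 5.4:* Let Condition 4.3 hold, and let $P_k^i$ be the conditional covariance of $\theta_k$ given $\mathcal I_k^i$. For $1\le t\le k$, let $K_{k,t}$ be the maximum of $|\varphi_j^l|$ over $l\in\mathcal V$ and $k-t\le j<k$. Then, a.s. on $\{\tau_k>t\}$,

$$\gamma^2t\le(2+K_{k,t}^2)\max_i\|P_k^i\|.$$

Every protocol satisfies $\mathbb E[|\hat\theta_k^i-\theta_k|^2\mid\mathcal I_k^i]\ge\operatorname{Tr}P_k^i\ge\|P_k^i\|$. By Jensen's inequality, its normalized squared error obeys

$$\big(\mathbb E\|P_k^i\|^q\big)^{1/q}\le\gamma R_q,\qquad q\ge1.\tag{12}$$

*Proof of Theorem 4.3:* Taking $t=\tau_k-1$ in Lemma 5.4 when $\tau_k\ge2$, we obtain

$$\gamma\tau_k\le\gamma+\frac{2+K^2}{\gamma}\sum_i\|P_k^i\|.$$

This is also true when $\tau_k=1$. Together with (12), it proves (7).

At $k=0$, (12) gives $p_0\le\gamma H$, so $\|\theta_0\|_\psi^2\le4mp_0\le4m\gamma H$. Hence

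$$h=[4m+n(2+K^2)]H$$

satisfies (6) and is at least the right-hand side of (7). The bound for Algorithm 2 now follows from Theorem 4.2.

In the deterministic case, (7) gives $\tau_k\le T=\lceil h/\gamma\rceil$ for all $k$. Since $h\le\gamma T\le2h$, Theorem 4.1 gives the last assertion. ∎

*Proof of Theorem 4.4:* Theorem 4.2, with $h$ large enough for (6), shows that 2) implies 3). Clearly 3) implies 1).

Assume 1). For $1\le t\le k$, Lemma 5.4 gives

$$\mathbb P(\tau_k>t)\le\mathbb P\big(2+K_{k,t}^2>\sqrt t\big)+\mathbb P\big(\max_i\|P_k^i\|\ge\gamma^2\sqrt t\big).$$

By a union bound over $nt$ regressors and Markov's inequality, the first term is $O(t^{-b})$ for every $b>0$, uniformly in $k$. By (12), so is the second. For $t>k$ the probability is zero. Condition 4.2 follows. ∎

### D. Proof of Proposition 4.1

Let $\mathcal A$ be a symmetric stochastic matrix for the graph, with positive diagonal. Let $\Psi(k,s)$ be the transition matrix generated by the factors

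$$\big(I-\mu\,\mathrm{diag}\{F_j^1,\dots,F_j^n\}\big)(\mathcal A\otimes I_m).$$

By [1, Th. 4.1], under the condition of that paper and for every sufficiently small $\mu>0$, there are $C$ and $\varrho<1$ with $\mathbb E\|\Psi(k,k-t)\|\le C\varrho^t$ for all $t\le k$. Fix such a $\mu\le\gamma/2$.

On a connected undirected graph only $\mathcal V$ is closed. If $\tau_k>t$ with $1\le t\le k$, then (5) gives a unit vector $x$ with

$$\sum_i\sum_{j=k-t}^{k-1}x^\top F_j^ix<\frac1{\gamma^2t}.$$

Put $X=\mathbf1\otimes x$. The $j$th factor has norm at most one and moves $X$ by at most $\mu(\sum_ix^\top F_j^ix)^{1/2}$. By the Schwarz inequality, $|\Psi(k,k-t)X-X|\le\mu/\gamma\le1/2$. Hence $\|\Psi(k,k-t)\|\ge1/2$, and

$$\sup_k\mathbb P(\tau_k>t)\le2C\varrho^t.\tag{13}$$

This implies Condition 4.2.

For the converse, let $m=1$ and $\varphi_k^i=\mathbf1\{k\ge N\}$, where $\mathbb P(N=t)$ is proportional to $e^{-\sqrt t}$. Then $\tau_k\le N+\lceil2/\gamma^2\rceil$, so Condition 4.2 holds. But $\mathbb P(\tau_k>k)\ge\mathbb P(N\ge k)$, which violates (13). ∎

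## VI. Examples

We now construct the models of Theorems 4.5 and 4.6. In each of them the regressors and gains are $\mathcal U$-measurable. Given $\mathcal U$, the error is then a linear function of independent centered variables. Keeping only the contribution of the parameter increments in a unit direction $x$, we get

$$\mathbb E[|\tilde\theta_k^i|^2\mid\mathcal U]\ge\gamma^2\sum_{j=1}^k\big|[\Phi(k,j)(\mathbf1\otimes x)]^i\big|^2.\tag{14}$$

### A. Proof of Theorem 4.5

Let $p_0=\gamma$, $\alpha=1/h\le1/2$, and

$$\varphi_k^1=(\cos\alpha,\sin\alpha)^\top,\qquad\varphi_k^2=(\cos\alpha,-\sin\alpha)^\top.$$

Both links are present when $k\equiv N-1\pmod N$, and neither is present otherwise.

The vector

$$\Big(\frac{y_j^1+y_j^2}{2\cos\alpha},\ \frac{y_j^1-y_j^2}{2\sin\alpha}\Big)^\top$$

equals $\theta_j$ plus Gaussian noise that is independent over time and has second moment $O(h^2)$. Let each sensor average these vectors over the last complete period of length $N$, and use the estimate $0$ for $k<N$. The error of this protocol is a centered Gaussian vector with second moment

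$$O(h^2/N+\gamma^2N+\gamma)=O(\gamma h).$$

This proves 1).

For 2), put $u_1=(-\sin\alpha,\cos\alpha)^\top$ and $u_2=(\sin\alpha,\cos\alpha)^\top$, so that $u_i\perp\varphi_k^i$. Let $\mathcal K$ be the convex cone generated by $u_1$ and $u_2$. Since $u_1^\top u_2=\cos2\alpha\in(0,1)$, every $z\in\mathcal K$ satisfies

$$u_1^\top z\ge\cos(2\alpha)\,u_2^\top z,\qquad u_2^\top z\ge\cos(2\alpha)\,u_1^\top z.\tag{15}$$

For $\mu\in[0,2]$,

$$(I-\mu F_k^i)z=(1-\mu/2)z+(\mu/2)(u_i^\top z)u_i.$$

Thus adaptation at sensor $i$ maps $\mathcal K$ into itself and preserves $u_i^\top z$. Combination also preserves $\mathcal K$.

Start the homogeneous equation at time $j$ with $x^1=x^2=(0,1)^\top\in\mathcal K$. The quantity $g=\min_iu_i^\top x^i$ is initially $\cos\alpha$. It changes only when the links are present, and by (15) it is then multiplied by at least $\cos2\alpha\ge e^{-4\alpha^2}$.

If $k-j\le Nh^2$, there are at most $h^2+1$ such times in $[j,k)$. At time $k$ we then have $|x^i|\ge g\ge e^{-5}\cos\alpha\ge e^{-6}$. For large $k$, (14) gives

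$$\mathbb E|\tilde\theta_k^i|^2\ge e^{-12}\gamma^2Nh^2=e^{-12}\gamma h^3,$$

which proves 2). ∎

### B. Proof of Theorem 4.6

*Part 1):* Let $N\ge2$ be $\mathcal U$-measurable, with $\mathbb P(N=t)$ proportional to $e^{-\sqrt t}$. Set $\varphi_k^2=0$. Set $\varphi_k^1=1$ if $N$ divides $k$, and $\varphi_k^1=0$ otherwise. The link $(1,2)$ is present exactly when $k\equiv N-1\pmod N$, and $(2,1)$ is present exactly at the other times.

Any interval of length $N$ contains both links and one nonzero regressor, so its cut information is $1/2$. Hence $\tau_k\le N$, and Condition 4.2 holds.

Suppose that available links have weight at least $a\in(0,1)$, and put $\eta=(1-a)^{N-1}$. Start the homogeneous equation at time $j$ with $x^1=x^2=1$. Both entries stay in $[0,1]$, and they equal one until the next nonzero regressor occurs.

In each subsequent period, $x^2$ is constant until the last step. After its measurement, sensor 1 averages with sensor 2 for $N-1$ steps. Each of these steps multiplies the positive part of $x^2-x^1$ by at most $1-a$. Therefore $x^1\ge(1-\eta)x^2$ when sensor 1 transmits, and $x^2$ is multiplied by at least $1-\eta$ per period.

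It follows that $x^2\ge1/2$ at time $k$ whenever $k-j\le N/(2\eta)$. By (14) and Fatou's lemma,

$$\liminf_{k\to\infty}\mathbb E|\tilde\theta_k^2|^2\ge\tfrac18\,\mathbb E\big[N(1-a)^{1-N}\big]=\infty.$$

*Part 2):* Let $\varphi_k^1=1$ and $\varphi_k^i=0$ for $i\ge2$. The links $(i+1,i)$ are always present. Each link $(i,i+1)$ is present with probability $1/N$, independently over links and times. There are no other links.

Let each sensor use the most recent observation of sensor 1 in its causal past, or $0$ if there is none. Let $Z$ be the age of that observation, with $Z=k$ in the latter case. Tracing the links backward shows that $Z$ is stochastically dominated by one plus a sum of $n-1$ geometric variables of mean $N$. Given $\mathcal U$, the error is centered Gaussian with variance $1+Z$. Hence $R_q\le C_{n,q}N$.

For the diffusion filter, the mean weight matrix $\bar A$ has $\bar A_{i,i+1}=a$ and $\bar A_{i+1,i}=a/N$. It is reversible with respect to the weights $N^i$, so $(\bar A^t)_{n1}\le N^{1-n}$ for every $t$.

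Only sensor 1 adapts, and its factor $1-\mu_k^1/2$ is nonnegative. By independence, $\mathbb E[\Phi(k,j)\mathbf1]$ has $n$th entry at least the probability that the Markov chain with matrix $\bar A$, started at $n$, avoids state 1 for $k-j$ steps. This probability is at least $1-(k-j)N^{1-n}$. Applying Jensen's inequality to the terms of (14) with $k-j\le N^{n-1}/2$ gives $R_1\ge N^{n-1}/8$. ∎

## VII. Concluding Remarks

For the Gaussian random-walk model with exogenous links, local feedback, and regressors with bounded moments, the cut information condition decides whether a network can track with bounded moments of all orders. Whenever it can, a bank of diffusion NLMS filters does so. For bounded regressors the price of this simplicity is at most cubic, up to logarithms and a change of moment order, and no filter of the form (2) with observation-independent gains has a smaller worst-case exponent.

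Several questions remain. Our constants are not polynomial in $n$. The number of filters in the bank grows slowly with time, and we do not know whether a bounded number suffices. Theorem 4.5 does not cover observation-dependent gains, nonlinear combinations such as Algorithm 2, or filters that exchange matrices. Finally, links that react to the observations lie outside our analysis.

## Appendix A
## Proof of Lemma 5.1

Write $\mu=1/T$, and call $[s_{r-1},s_r)$ the $r$th *stretch*. By (5), goodness of the block gives

$$\mu\,\lambda(s_{r-1},s_r)\ge\frac1{Mw^2},\qquad r=1,\dots,n.\tag{16}$$

Let $\{x_j^i\}$ solve the homogeneous equation with $\max_i|x_{s_0}^i|\le1$. Define

$$b_j^i=(I-\mu F_j^i)x_j^i,\qquad d_j^i=1-|x_j^i|^2\ge0,$$

$$\alpha_j^i=\mu(x_j^i)^\top F_j^ix_j^i,\qquad\chi_j^i=\sum_la_j^{il}|b_j^l-x_{j+1}^i|^2.$$

We must bound each final loss $d_{s_n}^i$ from below.

*Step 1: Losses persist and are passed on.* Since $0\le F_j^i\le I$ and $\mu\le1$,

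$$|b_j^i|^2\le|x_j^i|^2-\alpha_j^i,\qquad|b_j^i-x_j^i|^2\le\mu\alpha_j^i.\tag{17}$$

Also $|x_{j+1}^i|^2=\sum_la_j^{il}|b_j^l|^2-\chi_j^i$. Therefore

$$d_{j+1}^i\ge\sum_la_j^{il}(d_j^l+\alpha_j^l)+\chi_j^i.\tag{18}$$

Within one epoch, a sensor gives total weight at most $(n-1)/(2n)$ to other sensors. The product of its self-weights over the epoch is thus at least $1/2$, and over any part of a stretch it is at least $2^{-M}$. Put

$$D_r^i=\sum_{j=s_{r-1}}^{s_r-1}(\alpha_j^i+\chi_j^i).$$

Keeping only $l=i$ in (18) and iterating, we obtain

$$d_{s_r}^i\ge2^{-M}(d_{s_{r-1}}^i+D_r^i).\tag{19}$$

If a link $(l,i)$ is present during stretch $r$, then it is used with weight $1/(2n)$ at some time $j$ in that stretch. Apply (18) to sensor $l$ before time $j$, to the link at time $j$, and to sensor $i$ afterward. This gives

$$d_{s_r}^i\ge G^{-1}d_{s_{r-1}}^l,\qquad G=2n4^M.\tag{20}$$

*Step 2: Finding a closed set.* Fix a sensor $i$ and put $\delta=d_{s_n}^i$. Let $S_n=\{i\}$. Let $S_{r-1}$ consist of $S_r$ and all sensors with a link into $S_r$ during stretch $r$. Backward induction with (19) and (20) gives

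$$d_{s_r}^l\le G^{n-r}\delta,\qquad l\in S_r.$$

The $n+1$ nonempty sets $S_n\subseteq\dots\subseteq S_0$ cannot all differ. Hence $S_{r-1}=S_r$ for some $r\ge1$, which means that $S_r$ is closed on stretch $r$.

Form an undirected graph on $S_r$ from the links present in this stretch, and let $S$ be one of its connected components. Then $S$ is also closed on the stretch. By (19),

$$d_{s_{r-1}}^l+D_r^l\le\Delta:=G^n\delta,\qquad l\in S.\tag{21}$$

*Step 3: The vectors in this set stay close together.* Put $\varepsilon=\sqrt{nM\Delta}$. For $l\in S$, consider the polygonal path

$$x_{s_{r-1}}^l,\ b_{s_{r-1}}^l,\ x_{s_{r-1}+1}^l,\ \dots,\ b_{s_r-1}^l,\ x_{s_r}^l .$$

By (17), (21), and the Schwarz inequality, its $MT$ adaptation steps have total length at most $\sqrt{MT\mu\Delta}=\sqrt{M\Delta}$.

At most $nM$ of its combination steps are nonzero. Since $a_j^{ll}\ge1/2$, each satisfies $|x_{j+1}^l-b_j^l|^2\le2\chi_j^l$. Their total length is thus at most $\sqrt{2nM\Delta}$. The whole path has length at most $3\varepsilon$.

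If a link $(l',l)$ within $S$ is used at time $j$ of the stretch, then

$$|b_j^{l'}-x_{j+1}^l|^2\le2n\chi_j^l\le(2\varepsilon)^2.$$

So the paths of adjacent sensors come within $2\varepsilon$ of each other. Fix $l_0\in S$ and put $z=x_{s_{r-1}}^{l_0}$. Since $S$ is connected and has at most $n$ members,

$$|x_j^l-z|\le5n\varepsilon,\qquad l\in S,\quad s_{r-1}\le j<s_r.\tag{22}$$

Moreover, $|z|^2\ge1-\Delta$ by (21).

*Step 4: Using the cut information.* We have $z^\top F_j^lz\le2(x_j^l)^\top F_j^lx_j^l+2|x_j^l-z|^2$. Since $S$ is closed, (16), (21), and (22) give

$$\frac{1-\Delta}{Mw^2}\le\mu\sum_{l\in S}\sum_{j=s_{r-1}}^{s_r-1}z^\top F_j^lz\le2n\Delta+2nM(5n\varepsilon)^2\le52n^4M^2\Delta.$$

As $Mw^2\ge1$, it follows that $\Delta\ge(53n^4M^3w^2)^{-1}$. Using $M^3\le8^M$ and $G^n\le(8n)^{nM}$, we conclude that

$$\delta=G^{-n}\Delta\ge2Q^{-M}w^{-2}.$$

Hence $|x_{s_n}^i|=\sqrt{1-\delta}\le\exp(-Q^{-M}w^{-2})$ for every $i$. ∎

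## Appendix B
## Proof of Lemma 5.4

Conditional Gaussianity under feedback is classical [17]. We verify it for the present information pattern.

Condition on $\mathcal U$, so that $\mathcal C_k^i$ is fixed, and list its elements in order of time. If $(l,j)\in\mathcal C_k^i$, then $\mathcal C_j^l\subseteq\mathcal C_k^i$. Thus $\varphi_j^l$ is a function of observations listed earlier. The noise $v_j^l$ is independent of those observations and the parameter path taken together.

The joint density of $(\theta_0,\dots,\theta_k)$ and the listed observations is therefore proportional to

$$\exp\Big\{-\frac12\Big[\frac{|\theta_0|^2}{p_0}+\sum_{j=0}^{k-1}\frac{|\theta_{j+1}-\theta_j|^2}{\gamma^2}+\sum_{(l,j)\in\mathcal C_k^i}\big(y_j^l-(\varphi_j^l)^\top\theta_j\big)^2\Big]\Big\}.$$

Once the observations are fixed, so are the regressors in this expression. Given $\mathcal I_k^i$, the parameter path is thus Gaussian, and its inverse covariance has the quadratic form

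$$J(u_0,\dots,u_k)=\frac{|u_0|^2}{p_0}+\sum_{j=0}^{k-1}\frac{|u_{j+1}-u_j|^2}{\gamma^2}+\sum_{(l,j)\in\mathcal C_k^i}\big((\varphi_j^l)^\top u_j\big)^2.$$

By the Schur complement formula, a.s. for all $i$ and all $x\in\mathbb R^m$,

$$x^\top(P_k^i)^{-1}x=\min\{J(u_0,\dots,u_k):u_k=x\}.\tag{23}$$

Now fix a sample path with $\tau_k>t$. By (5), there are a set $S$ closed on $[k-t,k)$ and a unit vector $x$ such that

$$\sum_{l\in S}\sum_{j=k-t}^{k-1}x^\top F_j^lx<\frac1{\gamma^2t}.$$

Choose $i\in S$. Since $S$ is closed, every $(l,j)\in\mathcal C_k^i$ with $j\ge k-t$ has $l\in S$.

In (23), take $u_j=0$ for $j\le k-t$, and $u_j=(j-k+t)x/t$ for $k-t\le j\le k$. On this interval, $((\varphi_j^l)^\top x)^2\le(1+K_{k,t}^2)\,x^\top F_j^lx$ for $j<k$. Hence

$$\frac1{\|P_k^i\|}\le x^\top(P_k^i)^{-1}x\le\frac1{\gamma^2t}+\frac{1+K_{k,t}^2}{\gamma^2t},$$

which is the assertion. ∎
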